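\documentclass[preprint,11pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\biboptions{sort&compress}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}
\begin{frontmatter}

\title{Privacy of Dynamic Average Consensus under State Decomposition: A Proof via One Substitution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In dynamic average consensus, networked agents track the mean of their private time-varying reference signals. Zhang, Li, Wang, Louati and Chen proved that if each agent splits its state into a transmitted and a hidden part, an eavesdropper has no guaranteed estimate of any reference or of its derivative. In their model the signals are bounded, but the eavesdropper knows no numerical bounds. This paper gives a shorter proof. Subtracting twice the reference from the hidden sub-state shows that the reference affects the messages only through its sum with a bounded signal that the agent chooses freely. Hence any bounded change of the references, with bounded derivative, can be absorbed without altering a single message. The argument treats all agents at once and has no candidate solution to verify. The same substitution identifies exactly what the eavesdropper learns. A direct proof of the convergence rate on connected undirected graphs is also included.
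\end{abstract}

\end{frontmatter}

\section{Introduction}

Average consensus lets a network compute a mean through local communication. In the static problem the data are constants \cite{Olfati}. In the dynamic problem they are reference signals, and every agent has to follow their moving mean. A basic dynamic algorithm is due to Spanos, Olfati-Saber and Murray \cite{Spanos}. Proportional-integral variants are analyzed in \cite{Freeman}, and \cite{KiaTutorial} surveys the field.

The messages of such algorithms can disclose the data being averaged. Remedies for the static problem include added noise \cite{Mo,Nozari}, encryption \cite{Ruan}, and Wang's state decomposition \cite{Wang}. Privacy in the dynamic problem was studied in \cite{KiaPrivacy}. Zhang, Li, Wang, Louati and Chen \cite{Zhang} carried state decomposition over to it, and a scaled version of their scheme is used for battery networks in \cite{Battery}. The main result of \cite{Zhang}, Theorem~3 there, states that the messages give an eavesdropper no guaranteed estimate of a reference or of its derivative. Its proof follows the pattern of \cite{Wang}. It prescribes new data separately for the targeted agent, a neighbor, and the remaining agents, and then exhibits a solution of the new system with the old messages. We know of no earlier simplification of that proof.

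Privacy is easier to prove for the masking algorithms of Maithripala and Lin \cite{Mask} and of Maithripala, Qiu and Lin \cite{SineMask}. These are different algorithms, which need an encrypted initial exchange. Their messages depend by design only on the sum of a reference and a mask, so a change in one term can be offset in the other, as in the one-time pad \cite{Shannon}.

This paper shows that the scheme of \cite{Zhang}, unmodified, already has this additive form. One substitution exposes it, and the privacy theorem follows at once. The scheme and its privacy and convergence theorems are due to \cite{Zhang}, and the masking principle is classical. The contribution here is the reduction of the former to the latter, together with the exact description of the leaked information that results. No result of the cited papers is used in the proofs.

Section~\ref{sec_pre} fixes the model and the meaning of privacy. Section~\ref{sec_attack} recalls why the conventional algorithm is unsafe. Section~\ref{sec_main} proves convergence and privacy, with the main result in Theorem~\ref{thm_priv}. Sections~\ref{sec_form} and~\ref{sec_ex} give an application and an example, and Section~\ref{sec_con} concludes.

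\section{Preliminaries}\label{sec_pre}

\subsection{Dynamic Average Consensus}

Let $n\ge2$ agents communicate over a connected undirected graph with adjacency matrix $A=[a_{ij}]$ and Laplacian $L$. Write $\mathbf 1$ for an all-ones vector and $\lambda_2>0$ for the second smallest eigenvalue of $L$. Then $v^TLv\ge\lambda_2\|v\|^2$ whenever $\mathbf 1^Tv=0$.

Agent $i$ holds a \emph{reference}
\[
r_i(t)=r_i(0)+\int_0^t f_i(\tau)\,d\tau\in\mathbb R^m,\qquad t\ge0,
\]
where $f_i$ is bounded and measurable. In \cite{Zhang} the $r_i$ are assumed bounded as well. The results below hold with or without that assumption. All inputs are measurable and locally bounded, and differential equations hold almost everywhere, so each linear system below has a unique solution on $[0,\infty)$.

The agents wish to track $\rho\triangleq\frac1n\sum_j r_j$. With a gain $\kappa>0$, the conventional algorithm \cite{Spanos} transmits the states $x_i$ of
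\begin{equation}\label{conv}
\dot x_i=f_i+\kappa\sum_{j=1}^n a_{ij}(x_j-x_i),\qquad x_i(0)=r_i(0).
\end{equation}

\subsection{Privacy Definition}

A \emph{run} of an algorithm consists of references, any private choices that the algorithm permits, and the resulting solution. The eavesdropper knows the algorithm. Its information $\mathcal I$ about a run consists of $A$, $\kappa$, and all transmitted signals on $[0,\infty)$. As in \cite{Zhang}, it is given no numerical bound on any private signal. The following makes Definition~1 of \cite{Zhang} precise.

\begin{definition}\label{def_priv}
The privacy of agent $p$ is preserved if, for every run, every $t_0\ge0$ and all $\xi,\eta\in\mathbb R^m$, there is a run with the same information $\mathcal I$ whose references satisfy
\[
\bar r_p(t_0)=r_p(t_0)+\xi,\qquad \bar f_p(t_0)=f_p(t_0)+\eta .
\]
\end{definition}

An estimate computed from $\mathcal I$ takes the same value in all these runs. Its worst-case error for $r_p(t_0)$ or for $f_p(t_0)$ is therefore infinite, whichever attack produced it.

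\section{Privacy Attack Model}\label{sec_attack}

Integrating \eqref{conv} gives
\[
r_i(t)=x_i(t)-\kappa\int_0^t\sum_{j=1}^n a_{ij}\bigl(x_j(\tau)-x_i(\tau)\bigr)\,d\tau .
\]
The right-hand side is computable from $\mathcal I$. Thus \eqref{conv} reveals every $r_i$, and with it $f_i$ almost everywhere. This identity underlies the observer in \cite[Section~3]{Zhang}.

\section{Privacy Preservation via State Decomposition}\label{sec_main}

In the decomposition mechanism of \cite{Zhang}, agent $i$ privately chooses a vector $r_i^\alpha(0)\in\mathbb R^m$ and a signal $f_i^\alpha$. It then sets
\begin{equation}\label{split}
r_i^\beta(0)=2r_i(0)-r_i^\alpha(0),\qquad f_i^\beta=2f_i-f_i^\alpha .
\end{equation}
We call these choices a \emph{split}. The split is \emph{admissible} if every $f_i^\alpha$, and hence every $f_i^\beta$, is bounded. The mechanism permits exactly the admissible splits. The sub-states evolve by
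\begin{equation}\label{dyn}
\begin{aligned}
\dot x_i^\alpha&=f_i^\alpha+\kappa(x_i^\beta-x_i^\alpha)+u_i, &\qquad x_i^\alpha(0)&=r_i^\alpha(0),\\
\dot x_i^\beta&=f_i^\beta-\kappa(x_i^\beta-x_i^\alpha), & x_i^\beta(0)&=r_i^\beta(0),
\end{aligned}
\end{equation}
where $u_i\triangleq\kappa\sum_j a_{ij}(x_j^\alpha-x_i^\alpha)$. Only the $x_i^\alpha$ are transmitted.

We begin with convergence \cite[Theorem~2]{Zhang}, which the privacy proof does not use. Let $e(t)$ be the $2n\times m$ matrix whose rows are the tracking errors $x_i^\alpha-\rho$, followed by the $x_i^\beta-\rho$. Form $g(t)$ in the same way from the $f_i^\alpha-\dot\rho$ and $f_i^\beta-\dot\rho$, where $\dot\rho=\frac1n\sum_jf_j$. Matrices carry the Frobenius norm.

\begin{theorem}\label{thm_conv}
On a connected undirected graph, every run of \eqref{dyn} satisfies
\begin{equation}\label{iss}
\|e(t)\|\le \exp(-\kappa\mu t)\,\|e(0)\|+\frac1{\kappa\mu}\sup_{0\le\tau\le t}\|g(\tau)\|,
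\end{equation}
where $\mu\triangleq\frac12\bigl(\lambda_2+2-\sqrt{\lambda_2^2+4}\,\bigr)>0$. Thus the tracking errors are input-to-state stable and ultimately bounded, with convergence rate at least $\kappa\mu$.
\end{theorem}

\begin{proof}
By \eqref{dyn},
\[
\dot e=-\kappa Me+g,\qquad M\triangleq\begin{bmatrix}L+I_n&-I_n\\-I_n&I_n\end{bmatrix}.
\]
Since $M$ is symmetric and $M\mathbf 1=0$, it preserves $\mathbf 1^\perp$. By \eqref{split}, the columns of $e(0)$ and $g(t)$ lie in $\mathbf 1^\perp$.

Take $v,w\in\mathbb R^n$ with $\mathbf 1^T(v+w)=0$. Let $c$ be the mean of the entries of $v$, and put $\tilde v=v-c\mathbf 1$ and $\tilde w=w-c\mathbf 1$. The quadratic form of $M$ at $(v,w)$ is
\begin{align*}
v^TLv+\|v-w\|^2&\ge\lambda_2\|\tilde v\|^2+\|\tilde v-\tilde w\|^2\\
&\ge\mu\bigl(\|\tilde v\|^2+\|\tilde w\|^2\bigr)
=\mu\bigl(\|v\|^2+\|w\|^2+2nc^2\bigr).
\end{align*}
The second inequality holds entry by entry, because $\mu$ is the smaller eigenvalue of $\left[\begin{smallmatrix}\lambda_2+1&-1\\-1&1\end{smallmatrix}\right]$. Hence $\exp(-\kappa Mt)$ has operator norm at most $\exp(-\kappa\mu t)$ on $\mathbf 1^\perp$, and variation of constants gives \eqref{iss}.
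\end{proof}

We now turn to the main result \cite[Theorem~3]{Zhang}.

\begin{theorem}\label{thm_priv}
Consider a run of \eqref{dyn} with references $r_1,\dots,r_n$, and let $\bar r_1,\dots,\bar r_n$ be any references. Some split of the $\bar r_i$ produces the same information $\mathcal I$. This split is admissible if the differences $\bar r_i-r_i$ are bounded, in particular if all the references are bounded. Consequently, the privacy of every agent is preserved in the sense of Definition~\ref{def_priv}.
\end{theorem}

\begin{proof}
Put $y_i\triangleq x_i^\beta-2r_i$ and $s_i\triangleq f_i^\alpha+2\kappa r_i$. Since $f_i^\beta-2f_i=-f_i^\alpha$, system \eqref{dyn} reads
\begin{equation}\label{masked}
\begin{aligned}
\dot x_i^\alpha&=s_i+\kappa(y_i-x_i^\alpha)+u_i, &\qquad x_i^\alpha(0)&=r_i^\alpha(0),\\
\dot y_i&=-s_i-\kappa(y_i-x_i^\alpha), & y_i(0)&=-r_i^\alpha(0).
\end{aligned}
\end{equation}
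So the transmitted signals depend only on the vectors $r_i^\alpha(0)$ and the sums $s_i$. With references $\bar r_i$, the agents reproduce both by keeping $r_i^\alpha(0)$ and choosing $\bar f_i^\alpha=f_i^\alpha-2\kappa(\bar r_i-r_i)$, which is bounded when $\bar r_i-r_i$ is. For Definition~\ref{def_priv}, add $\xi+\eta\sin(t-t_0)$ to $r_p$.
\end{proof}

\begin{remark}
The proof in \cite{Zhang} matches an arbitrary trajectory $\bar r_p$ while keeping the network average fixed. This is the case of Theorem~\ref{thm_priv} in which $\bar r_l=r_l+r_p-\bar r_p$ for one agent $l\ne p$ and the other references are unchanged. So privacy persists even if the eavesdropper is also told $\rho$, together with the references and splits of all agents other than $p$ and $l$. Agent $l$ need not be a neighbor of $p$, since the proof uses no property of the graph.
\end{remark}

System \eqref{masked} also shows what the messages do reveal.

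\begin{proposition}\label{prop_leak}
For fixed $A$ and $\kappa$, two runs of \eqref{dyn} give the same information $\mathcal I$ if and only if, for every $i$, they have the same $r_i^\alpha(0)$ and almost everywhere the same $s_i=f_i^\alpha+2\kappa r_i$.
\end{proposition}

\begin{proof}
Sufficiency is immediate from \eqref{masked}. For necessity, note that $r_i^\alpha(0)=x_i^\alpha(0)$ is transmitted. Adding the two lines of \eqref{masked} gives $x_i^\alpha+y_i=\int_0^tu_i\,d\tau$. The first line then expresses $s_i$ through $\mathcal I$:
\[
s_i=\dot x_i^\alpha+2\kappa x_i^\alpha-u_i-\kappa\int_0^t u_i\,d\tau. \qedhere
\]
\end{proof}

\begin{remark}\label{rem_sharp}
Two runs with the same information satisfy $2\kappa(\bar r_i-r_i)=f_i^\alpha-\bar f_i^\alpha$ almost everywhere, so the continuous function $\bar r_i-r_i$ is bounded. The condition for admissibility in Theorem~\ref{thm_priv} is therefore necessary. It also matters that the eavesdropper has no numerical bound on the split. If it knew that $\|f_p^\alpha(t)\|\le B$ for all $t$, then $s_p/(2\kappa)$ would estimate $r_p$ to within $B/(2\kappa)$ almost everywhere.
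\end{remark}

\begin{remark}
Proposition~\ref{prop_leak} shows that the alternative split is forced. In the two-agent change considered in \cite{Zhang}, it must be the split listed there in equations (16)--(17). The solution (20) of that paper leaves $x_i^\beta-2r_i$ unchanged, which suggested the variable $y_i$. Using $y_i$ as a coordinate removes the three classes of agents, the tables of new data, the second copy of the system, and the check that a proposed trajectory solves it. Their equations (16)--(20) are replaced by \eqref{masked}.
\end{remark}

\section{Application to Formation Control}\label{sec_form}

In \cite[Section~5]{Zhang}, robot $i$ observes a target with position $r_i\in\mathbb R^2$ and velocity $f_i$. The robots run \eqref{dyn} to estimate the center $\rho$ of the targets. Targets may travel arbitrarily far, and the results above allow this as long as their velocities are bounded.

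Let $\delta$ be any bounded smooth path with bounded derivative. Displace one target by $\delta$ and another by $-\delta$. The center is unchanged, and by Theorem~\ref{thm_priv} some admissible split leaves all messages unchanged. Wiretapping therefore gives no guaranteed estimate of a target's position or velocity at any given time. By Remark~\ref{rem_sharp}, however, the full record $\mathcal I$ does determine the long-run mean velocity $\lim_{t\to\infty}r_i(t)/t$ whenever this limit exists.

\section{Illustrative Example}\label{sec_ex}

Take any bounded references, and choose $r_i^\alpha(0)=0$ and $f_i^\alpha=-2\kappa r_i$. Then $f_i^\beta=2f_i+2\kappa r_i$, and the solution of \eqref{dyn} is
\[
x_i^\alpha(t)=0,\qquad x_i^\beta(t)=2r_i(t).
\]
A network that transmits only zeros is thus consistent with every family of bounded references. This agrees with Theorem~\ref{thm_conv}, whose error bound depends on the split through $g$.

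\section{Conclusion}\label{sec_con}

Under the state decomposition of \cite{Zhang}, the messages carry exactly the vectors $r_i^\alpha(0)$ and the sums $f_i^\alpha+2\kappa r_i$. The privacy theorem follows because $r_i^\alpha(0)$ is an arbitrary vector and $f_i^\alpha$ is an arbitrary bounded signal. The same description gives the extent of the protection: among references with bounded derivatives, the eavesdropper learns each one up to a bounded signal, and no more.

\end{document}
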